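# Distortion-Optimal Encoders Are Universal Rate-Distortion-Classification Representations up to a Constant Factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nguyen et al. [1] showed that one encoder serves the whole distortion-classification tradeoff of a scalar Gaussian source with a jointly Gaussian label. We ask what happens for an arbitrary source when the encoder is trained at one end of the tradeoff and then frozen, with no extra rate. Suppose the label is the source plus white Gaussian noise. We prove that every reconstruction meeting the distortion-rate function under mean-squared error (MSE) has excess classification loss at most $5/2$ times the least possible at that rate. This holds for every finite-variance source, dimension, rate and noise level, and the constant cannot be lowered below $12/7$. A bound for general labels gives the factor $5$ for noisy binary attributes under Hamming distortion. In contrast, an encoder that is optimal for classification can miss the distortion-rate function by an arbitrarily large factor. We determine the worst such factor, as a function of the training multiplier, to within 30%.

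## I. Introduction

The distortion-rate function gives the best fidelity available at a given rate [2]. It does not say how useful the reconstruction is for other purposes. Blau and Michaeli [3] added a constraint on perceptual quality, and Wang et al. [4] added one on the conditional entropy of a label. Each added constraint turns the optimum at a fixed rate into a tradeoff curve.

Zhang et al. [5] asked whether one encoder can serve an entire distortion-perception curve. Nguyen et al. [1] posed the same question for rate-distortion-classification (RDC). They proved that it can for a scalar Gaussian source and label, and the Bernoulli source was later studied in [6].

For general sources, [1] compares the two ends of the curve: the point $(D_1,C_1)$ of least distortion and the point $(D_3,C_3)$ of least classification loss. The comparison uses the inequality $D_3\le 2D_1$, by analogy with the factor of two for perception. The experiments in [1] freeze an encoder trained for low classification loss.

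The classification end is the information bottleneck [7]. The closest guarantee we know at equal rates is due to Stiles and Wornell [8]. For a Gaussian source and an average of linear Gaussian tasks, they show that a fixed surrogate objective is optimal up to a factor that grows with the largest task signal-to-noise ratio. Other universality results spend extra rate per dimension, for Gaussian sources [9] or arbitrary ones [10], [11]. Such an overhead can far exceed the rate of a high-dimensional code.

This leaves a natural question: **for an arbitrary source and with no extra rate, at which end of the tradeoff can the encoder safely be frozen?**

We show that the distortion end is safe whenever the label responds comparably to all the errors that the distortion measures. The excess classification loss is then optimal up to a constant that does not depend on the source, the dimension or the rate (Theorems 1–3). Unlike [8], we need neither a Gaussian source nor a bound on the signal-to-noise ratio, although our results do not contain their task-averaged bound. The classification end is not safe: even for the same labels, $D_3/D_1$ is unbounded. We also give a range of training multipliers in which $D_3\le2D_1$ does hold (Theorem 4).

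The proofs use posterior resampling, as in [3], and the I-MMSE identity [12]. These tools have been used before to compare estimation error with rate-distortion functions; see [13]. The new step is a lower bound on the information shared by a frozen reconstruction and a competing encoder that has been given the label.

## II. Rate-Distortion-Classification Representations

A source $X$ takes values in $\mathcal X$, and its label $S$ has law $Q_x$ given $X=x$. A *representation* is a random variable $Z$ with $S\leftrightarrow X\leftrightarrow Z$, and its *rate* is $I(X;Z)$. A *reconstruction* is a representation with values in $\mathcal X$. All spaces are standard Borel, and logarithms are natural.

**Distortion constraint.** A reconstruction $\hat X$ meets distortion $D$ if $\mathbb E\Delta(X,\hat X)\le D$.

**Classification constraint.** It meets classification loss $C$ if $H(S|\hat X)\le C$, where $H$ is differential entropy for a continuous label. No encoder can go below $C_0=H(S|X)$, which we take to be finite. The part of the loss caused by compression is the *excess classification loss*
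$$L(Z)=H(S|Z)-C_0=I(X;S|Z).$$

**The two ends of the tradeoff.** These are described by the following functions.

**Definition 1.** For $R\ge0$,
$$D(R)=\inf_{I(X;\hat X)\le R}\mathbb E\Delta(X,\hat X),\qquad L^*(R)=\inf_{I(X;Z)\le R}L(Z).$$

We assume that $D(0)<\infty$ and that $D(R)\to0$ as $R\to\infty$. Both hold for MSE with a finite second moment, and in all the examples below.

Two elementary bounds will be used repeatedly. First, $L(\hat X)=\mathbb E\,\mathrm{KL}(Q_X\|P_{S|\hat X})$, and the true conditional law is the best predictor. Hence
$$L(\hat X)\le \mathbb E\,\mathrm{KL}(Q_X\|Q_{\hat X}). \tag{1}$$
Second, erasing $Z$ independently with probability $\gamma$ lowers its rate by $\gamma I(X;Z)$ and raises its loss by $\gamma I(S;Z)\le\gamma I(X;Z)$. Hence
$$L^*(R)\le L(Z)+\big(I(X;Z)-R\big)_+ . \tag{2}$$

## III. Gaussian Label

After an affine change, the Gaussian label of [1] is the source plus independent Gaussian noise. We keep this label and let the source be arbitrary:
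$$\mathcal X=\mathbb R^d,\qquad \mathbb E\|X\|^2<\infty,\qquad \Delta(x,y)=\|x-y\|^2,\qquad S=X+\sigma N. \tag{3}$$
Here $\sigma>0$, and $N\sim\mathcal N(0,I_d)$ is independent of $X$.

**Theorem 1.** In model (3), let $R\ge 0$. Every reconstruction with $\mathbb E\|X-\hat X\|^2\le D(R)$ satisfies
$$L(\hat X)\le \tfrac52\,L^*(R).$$

*Proof.* See Appendix B. ∎

The hypothesis does not involve $\sigma$. One reconstruction therefore competes with the best encoder for each of any number of labels $S_k=X+\sigma_kN_k$.

The hypothesis does not involve the rate of $\hat X$ either, so the theorem covers imperfect codes. If a code of rate $R$ has distortion at most $D(R-\epsilon)$, then (2) gives
$$L(\hat X)\le\tfrac52\big(L^*(R)+\epsilon\big).$$

The theorem does not follow by comparing the two losses directly. Inequality (1) gives $L(\hat X)\le D(R)/(2\sigma^2)$, but $L^*(R)$ can be smaller than this by any factor. For a scalar Gaussian source it equals $\frac12\log(1+D(R)/\sigma^2)$.

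For that source the constant in Theorem 1 can be replaced by one. This already fails for a source with three values.

**Theorem 2.** For every $c<12/7$, there are a three-point source on $\mathbb R$, a rate $R$, and a reconstruction in model (3) such that
$$I(X;\hat X)=R,\qquad \mathbb E(X-\hat X)^2=D(R),\qquad L(\hat X)>c\,L^*(R).$$

*Proof.* See Appendix C. ∎

## IV. Universal Representations

We now extend Theorem 1 to other labels, state it in terms of achievable regions, and examine the other end of the tradeoff.

### A. Definitions

As in [1], let $\Omega(R)$ be the set of pairs $(D,C)$ met by some reconstruction of rate at most $R$. Let $\Omega(p_{Z|X})$ be the set of pairs met by decoding a fixed representation $Z$.

**Definition 2.** A representation $Z$ is *$c$-universal at rate $R$* if $I(X;Z)\le R$ and
$$\big(D,\;C_0+c\,(C-C_0)\big)\in\Omega(p_{Z|X})\quad\text{for every }(D,C)\in\Omega(R).$$

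The case $c=1$ is the identity $\Omega(p_{Z|X})=\Omega(R)$ of [1]. For $c>1$, only the excess classification loss is relaxed.

Let $B(x,y)=-\log\int\sqrt{dQ_x\,dQ_y}$ be the Bhattacharyya distance between two label laws.

**Definition 3.** The label is *$\kappa$-matched* to $\Delta$ if there are $a,b>0$ with $b/a\le\kappa$ such that, for all $x,y\in\mathcal X$,
$$B(x,y)\ge a\,\Delta(x,y),\qquad \mathrm{KL}(Q_x\|Q_y)\le b\,\Delta(x,y).$$

This condition does not involve the law of the source. The label in (3) is $4$-matched for every $\sigma$.

### B. Main Results

**Theorem 3.** Suppose that $\sqrt\Delta$ is a pseudometric and the label is $\kappa$-matched to $\Delta$. For every source and every $R\ge0$, each reconstruction with $\mathbb E\Delta(X,\hat X)\le D(R)$ satisfies
$$L(\hat X)\le(\kappa+3)\,L^*(R).$$
If $\Delta$ itself is a pseudometric, the factor improves to $\kappa+1$.

*Proof.* See Appendix D. ∎

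**Corollary 1.** Every reconstruction that attains $D(R)$ at rate at most $R$ is $c$-universal at rate $R$, with $c$ given by Theorem 1 or Theorem 3.

*Proof.* Each $(D,C)\in\Omega(R)$ has $D\ge D(R)$ and $C-C_0\ge L^*(R)$. Use the identity decoder. ∎

At the other end, an encoder is trained by minimizing the bottleneck objective
$$I(X;Z)+\beta L(Z),\qquad \beta>1, \tag{4}$$
over all representations. The least MSE available from the frozen encoder is $\mathrm{mmse}(X|Z)=\mathbb E\|X-\mathbb E[X|Z]\|^2$.

**Theorem 4.** In model (3), fix $\beta>1$ and put $v=1/(\beta-1)$.

(a) If $Z$ minimizes (4) and $R=I(X;Z)$, then $L(Z)=L^*(R)$ and
$$\mathrm{mmse}(X|Z)\le \frac{v}{\log(1+v)}\,D(R).$$

(b) Let $c<\dfrac{1+v}{1+\log(1+v)}$. There are a source and a minimizer of (4), of rate $R$ with $D(R)>0$, such that every $Z$ with $I(X;Z)\le R$ and $L(Z)=L^*(R)$ satisfies
$$\mathrm{mmse}(X|Z)>c\,D(R).$$

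*Proof.* See Appendix E. ∎

With $y=\log(1+v)$, the ratio of the two factors is $(1-e^{-y})(1+1/y)$. It is below $1.3$, and it tends to one as $\beta\downarrow1$. In that limit the worst value of $D_3/D_1$ is therefore asymptotic to $v/\log v$.

In particular, $D_3\le2D_1$ holds for every source when $\beta\ge7/5$, and fails for some source when $\beta\le6/5$. Its use in the proof of [1, Theorem 5] needs an additional hypothesis.

## V. Examples

In the first two examples, $S=(S_1,\dots,S_K)$ is treated as one label with $2^K$ classes.

### A. Noisy Binary Attributes

Let $X$ have any law on $\{0,1\}^K$, and let $\Delta$ be Hamming distance. Obtain $S$ by flipping each bit of $X$ independently with probability $\epsilon\in(0,1/2)$. With $y=\frac12\log\frac{1-\epsilon}{\epsilon}$, Definition 3 holds with
$$a=\log\cosh y,\qquad b=2y\tanh y .$$
Concavity of $\tanh$ on $[0,\infty)$ gives $\log\cosh y\ge\frac12y\tanh y$, so $b/a\le4$. A Hamming-optimal encoder is thus $5$-universal for every $K$, every $\epsilon$, and every dependence among the bits.

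### B. Logistic Labels

Given $X=x$, let the $S_k$ be independent binary labels with logits $\theta_k(x)\in[-T,T]$. Take $\Delta(x,y)=\sum_k(\theta_k(x)-\theta_k(y))^2$.

On $[-T,T]$, the second derivative of $\log(1+e^\theta)$ lies between $1/(4\cosh^2(T/2))$ and $1/4$. We may therefore take $b=1/8$ and $a=1/(32\cosh^2(T/2))$. An encoder that is optimal for squared logit error is $(4\cosh^2(T/2)+3)$-universal, whatever the number of labels.

### C. The Dependence on $\kappa$

Let $X\sim\mathcal N(0,I_d)$ and $S=\mathrm{diag}(\sqrt k,1,\dots,1)X+N$ with $k\ge1$. This label is $4k$-matched to MSE. Put $\theta=e^{-2R/d}$, so that $D(R)=d\theta$. The isotropic Gaussian test channel gives $L^*(R)\le\frac12(k+d-1)\theta$.

When $d\theta<1$, a Gaussian reconstruction can put all of its error $d\theta$ in the first coordinate. Its loss is $\frac12\log(1+kd\theta)$. Letting $\theta\to0$ and then $d\to\infty$ shows that the factor in Theorem 3 cannot be less than $\kappa/4$.

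Some matching condition is therefore necessary. We make no claim about pixel MSE with a digit label, the setting of the experiments in [1].

## VI. Conclusion

For labels matched to the distortion measure, optimal distortion guarantees near-optimal excess classification loss for every source, at the same rate. Optimal classification gives no uniform guarantee on distortion. Two constants remain undetermined. The best constant in Theorem 1 lies in $[12/7,\,5/2]$, and the bounds of Theorem 4 agree only as $\beta\downarrow1$ or $\beta\to\infty$.

## Appendix

### A. Common Setup for Theorems 1 and 3

If $R=0$, then $L(\hat X)\le I(X;S)=L^*(0)$. If $D(R)=0$, then (1) gives $L(\hat X)=0$. We may therefore assume that $R>0$ and $D:=D(R)>0$.

The function $D(\cdot)$ is finite, convex and nonincreasing, and it tends to zero. It has a supporting line at $R$ of slope $-1/\lambda$ for some $\lambda\in(0,\infty)$. Thus every reconstruction $V$ satisfies
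$$I(X;V)+\lambda\,\mathbb E\Delta(X,V)\ge R+\lambda D. \tag{5}$$

Fix a competitor $Z$ with $I(X;Z)\le R$ and $\ell:=L(Z)<\infty$. It suffices to bound $L(\hat X)$ by the stated multiple of $\ell$.

Realize $\hat X$, $Z$ and $S$ as conditionally independent given $X$, and put $W=(Z,S)$. Then
$$I(X;W)=I(X;Z)+\ell\le R+\ell. \tag{6}$$
Draw $X'$ from $P_{X|W}$, conditionally independently of $(X,\hat X)$ given $W$.

**Lemma 1.** $L(\hat X)\le \ell+\lambda\big(\mathbb E\Delta(X',\hat X)-D\big)$.

*Proof.* The variable $X'$ has the law of the source, so (5) applies to the pair $(X',\hat X)$. By data processing,
$$I(W;\hat X)\ge I(X';\hat X)\ge R-\lambda\big(\mathbb E\Delta(X',\hat X)-D\big).$$
Since $W$ contains $S$ and $\hat X\leftrightarrow X\leftrightarrow W$,
$$L(\hat X)\le I(X;W|\hat X)=I(X;W)-I(W;\hat X).$$
Combine these inequalities with (6). ∎

### B. Proof of Theorem 1

Rescale so that $\sigma=1$, and use $\Delta=\frac12\|x-y\|^2$. Neither change affects the statement. Inequality (1) becomes
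$$L(\hat X)\le D. \tag{7}$$

For $s\ge0$, let $Y_s=\sqrt sX+N$ and define
$$F(s)=I(X;Y_s|Z),\qquad u(s)=\tfrac12\,\mathrm{mmse}(X|Z,Y_s).$$
The I-MMSE identity [12] holds for every input with finite second moment. Applied conditionally on $Z$, it gives $F(s)=\int_0^s u(r)\,dr$. The function $u$ is nonincreasing and $F(1)=\ell$, so $u_1:=u(1)\le\ell$.

**Step 1: A lower bound on $F$.** The reconstruction $\mathbb E[X|Z,Y_s]$ has rate at most $R+F(s)$ and distortion $u(s)$. By (5),
$$F(s)+\lambda u(s)\ge\lambda D.$$
Hence $(e^{s/\lambda}F(s))'\ge De^{s/\lambda}$ almost everywhere. Integrating from $F(0)=0$ gives
$$F(s)\ge\lambda D\,(1-e^{-s/\lambda}). \tag{8}$$

**Step 2: An upper bound on $L(\hat X)$.** Let $w=\mathbb E[X|W]$. Given $(W,\hat X)$, the vector $X'-w$ has mean zero. Minkowski's inequality then gives
$$\mathbb E\Delta(X',\hat X)=u_1+\mathbb E\Delta(w,\hat X)\le u_1+\big(\sqrt{u_1}+\sqrt D\big)^2.$$
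With $t=\sqrt{u_1/D}$, Lemma 1 yields
$$L(\hat X)\le \ell+2\lambda D\,(t+t^2). \tag{9}$$

**Step 3: Combining the bounds.** If $D\le\frac52\ell$, then (7) proves the claim. Suppose that $D>\frac52\ell$. Then $t^2<2/5$.

We also have $\lambda<2/3$. Indeed, $\lambda(1-e^{-1/\lambda})=\int_0^1e^{-s/\lambda}ds$ increases with $\lambda$, and $1-e^{-3/2}>3/4$. If $\lambda\ge2/3$, then (8) at $s=1$ would give $\ell>D/2$, a contradiction.

Put $s_0=3\lambda/2<1$. By (8) and the monotonicity of $u$,
$$\ell\ge F(s_0)+(1-s_0)u_1\ge\tfrac34\lambda D\,(1-2t^2)+t^2D.$$
Since $t^2D\ge\frac52t^2\ell$, it follows that
$$\lambda D\le\frac{2(2-5t^2)}{3(1-2t^2)}\,\ell.$$
Substituting in (9) gives
$$L(\hat X)\le\ell+\frac{4(t+t^2)(2-5t^2)}{3(1-2t^2)}\,\ell .$$
The fraction is at most $3/2$, because
$$9(1-2t^2)-8(t+t^2)(2-5t^2)=(2t-1)^2(10t^2+20t+9)\ge0 .$$
Thus $L(\hat X)\le\frac52\ell$. ∎

### C. Proof of Theorem 2

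The following estimate is also used in Appendix E.

**Lemma 2.** Let $P=(1-\pi)\mathcal N(0,1)+\pi P'$, where $P'$ is a probability measure. Uniformly in $\pi\in[0,1]$ and $P'$, as $n\to\infty$,
$$\mathrm{KL}\big(\mathcal N(\sqrt{2n},1)\,\|\,P\big)\ge\min\{n,\log(1/\pi)\}-o(n).$$

*Proof.* The set $A=(\sqrt{2n}-n^{1/4},\infty)$ has probability $1-o(1)$ under the first law, while $P(A)\le e^{-n+o(n)}+\pi$. By data processing, the divergence is at least $(1-o(1))\log(1/P(A))-\log2$. ∎

Again take $\sigma=1$ and $\Delta=\frac12(x-y)^2$. Fix $\lambda\in(4/9,1)$ and $k\in(3\lambda/4,1)$. Let
$$x_0=0,\qquad x_1=\sqrt{2n},\qquad x_2=\tfrac32\sqrt{2n},$$
so that $\Delta(x_0,x_1)=n$, $\Delta(x_1,x_2)=n/4$ and $\Delta(x_0,x_2)=9n/4$. We build the source from the classical optimality conditions for rate-distortion [2].

**Step 1: The weights.** Let
$$(\nu_0,\nu_1,\nu_2)=\zeta\,(1,\,e^{-(1-\lambda)n},\,\omega),\qquad G(z)=\sum_i\nu_ie^{-\lambda\Delta(x_i,z)}.$$
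Uniformly for $\omega\in[1/2,2]$, the maximum of $G/\zeta$ is $1+o(1)$ on $z\le x_2/2$ and $\omega+o(1)$ on $z\ge x_2/2$. By continuity, for large $n$ we can choose $\omega$ to make the two maxima equal. Choose $\zeta$ so that $\max G=1$. Then $\omega\to1$ and $\zeta\to1$.

Let $z_0$ and $z_2$ be maximizers on the left and right half-lines. Since $G(z_j)=1$ and $G'(z_j)=0$,
$$z_j=\sum_i\nu_ie^{-\lambda\Delta(x_i,z_j)}x_i .$$
The weights with $i\ne j$ are exponentially small in $n$, and hence so is $z_j-x_j$. Consequently $\Delta(x_i,z_j)=\Delta(x_i,x_j)+o(1)$.

**Step 2: The source and its optimal reconstruction.** Let $\hat X=z_2$ with probability $p=e^{-kn}$, and $\hat X=z_0$ otherwise. Define $X$ by
$$P(X=x_i\mid\hat X=z_j)=\nu_ie^{-\lambda\Delta(x_i,z_j)} .$$
Write $\nu(x_i)=\nu_i$. For any reconstruction $V$,
$$I(X;V)+\lambda\mathbb E\Delta(X,V)=\mathbb E\log\frac{\nu(X)}{p_X(X)}+\mathbb E\log\frac{p_{X|V}(X|V)}{\nu(X)e^{-\lambda\Delta(X,V)}} .$$
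The last term is at least $-\mathbb E\log G(V)\ge0$, and it vanishes for $V=\hat X$. Hence $\hat X$ attains $D(R)$ at $R=I(X;\hat X)$.

**Step 3: Its loss.** Put $\epsilon_n=ne^{-n}$. We have $P(X=x_1,\hat X=z_0)\sim e^{-n}$. The pairs $(x_2,z_0)$, $(x_0,z_2)$ and $(x_1,z_2)$ have total probability
$$O\big(e^{-9\lambda n/4}+e^{-(1+k-3\lambda/4)n}\big)=O\big(e^{-(1+\eta)n}\big) \tag{10}$$
for some $\eta>0$. In particular, $P(X\ne0\mid\hat X=z_0)\sim e^{-n}$. Keep only the pair $(x_1,z_0)$ in $L(\hat X)=\mathbb E\,\mathrm{KL}(Q_X\|P_{S|\hat X})$. Lemma 2 gives
$$L(\hat X)\ge(1-o(1))\,\epsilon_n .$$

**Step 4: A competitor.** Let $h_b$ be the binary entropy function. By (10) and Fano's inequality, $H(\hat X|X)=o(\epsilon_n)$. Thus $R=h_b(p)-o(\epsilon_n)$.

Let $U=\mathbf 1\{X\ne0\}$, so that $P(U=1)=p+(1+o(1))e^{-n}$. Concavity of $h_b$ and $h_b'(p)\le kn$ give
$$H(U)\le R+(k+o(1))\,\epsilon_n .$$
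Applying (1) to the reconstruction $x_2U$ gives $L(U)\le(\frac14+o(1))\epsilon_n$. By (2),
$$L^*(R)\le\big(k+\tfrac14+o(1)\big)\epsilon_n .$$
We may take $\lambda$ arbitrarily close to $4/9$ and $k$ arbitrarily close to $1/3$. Then $(k+\frac14)^{-1}$ approaches $12/7$. ∎

### D. Proof of Theorem 3

We use the setup of Appendix A. The next lemma is a form of the information inequality for posterior sampling in [14]. We include its proof.

**Lemma 3.** $\mathbb E\,B(X,X')\le\ell$.

*Proof.* The laws $Q_x$ have finite pairwise divergences, so they have positive densities $q_x$ with respect to a common measure. Let $g=\frac12\log\big(q_{X'}(S)/q_X(S)\big)$.

The triples $(X,S,Z)$ and $(X',S,Z)$ have the same law. The information density $\log\big(q_X(S)/p(S|Z)\big)$ is integrable because $\ell<\infty$. Thus $g$ is integrable and $\mathbb Eg=0$.

Apply the variational inequality $\mathrm{KL}(P\|Q)\ge\mathbb E_Pg-\log\mathbb E_Qe^g$ conditionally on $(X,X',Z)$:
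$$\mathrm{KL}\big(P_{S|X,X',Z}\,\|\,Q_X\big)\ge\mathbb E[g\mid X,X',Z]+B(X,X').$$
Averaging gives
$$\mathbb EB(X,X')\le I(S;X'|X,Z)\le I(S,X;X'|Z)=I(S;X'|Z)=\ell. \qquad ∎$$

Put $\delta=\mathbb E\Delta(X,X')$. Lemma 3 gives $\delta\le\ell/a$, and (1) gives $L(\hat X)\le bD$. With $t=\sqrt{\delta/D}$, we obtain
$$t^2L(\hat X)\le b\delta\le\kappa\ell. \tag{11}$$
This proves the theorem if $t\ge1$, so assume $t<1$.

The reconstruction $X'$ has rate at most $R+\ell$ by (6). Hence (5) gives $\lambda D(1-t^2)\le\ell$. Minkowski's inequality gives $\mathbb E\Delta(X',\hat X)\le D(1+t)^2$. By Lemma 1,
$$(1-t^2)L(\hat X)\le(1-t^2)\ell+(2t+t^2)\ell\le3\ell. \tag{12}$$
Adding (11) and (12) proves the first claim.

If $\Delta$ is a pseudometric, then $\mathbb E\Delta(X',\hat X)\le D(1+t^2)$. The right side of (12) improves to $\ell$, which gives the factor $\kappa+1$. ∎

### E. Proof of Theorem 4

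Take $\sigma=1$ and $\Delta=\|x-y\|^2$.

**Part (a).** A representation of rate at most $R$ with smaller loss would lower (4). Hence $L(Z)=L^*(R)$, and (1) gives
$$L(Z)\le D(R)/2. \tag{13}$$

*Step 1: A consequence of optimality.* We use the standard perturbation that links bottleneck optimality to maximal correlation; see [15]. Let $f(X,Z)$ be bounded with $\mathbb E[f|Z]=0$. For small $\epsilon$, generate $U\in\{-1,1\}$ from $(X,Z)$ with $\mathbb E[U|X,Z]=\epsilon f$.

Comparing $Z$ with $(Z,U)$ in (4) gives $\beta I(S;U|Z)\le I(X;U|Z)$. Expanding to order $\epsilon^2$ yields
$$\beta\,\mathbb E\big(\mathbb E[f|S,Z]\big)^2\le\mathbb Ef^2 .$$
By density, this holds for all square-integrable $f$ with $\mathbb E[f|Z]=0$.

Let $g(S,Z)$ be square-integrable with $\mathbb E[g|Z]=0$, and take $f=\mathbb E[g|X,Z]$. Since $\mathbb Ef^2=\mathbb E\big[g\,\mathbb E[f|S,Z]\big]$, Cauchy–Schwarz gives $\beta\,\mathbb Ef^2\le\mathbb Eg^2$. Equivalently,
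$$\mathbb E\big(\mathbb E[g|X,Z]\big)^2\le v\,\mathbb E\,\mathrm{Var}(g|X,Z). \tag{14}$$

*Step 2: Noisier labels.* For $s\in(0,1)$, let $N'$ be an independent standard Gaussian vector and put
$$Y_s=\sqrt s\,S+\sqrt{1-s}\,N'=\sqrt s\,X+N_s .$$
The vectors $N$ and $N_s$ are jointly Gaussian and standard, with cross-covariance $\sqrt s\,I_d$. Gebelein's inequality [16], in its vector form, states that $\mathrm{Var}(\mathbb E[\varphi(N_s)|N])\le s\,\mathrm{Var}\,\varphi(N_s)$ for square-integrable $\varphi$.

Define
$$m=\mathbb E[X|Y_s,Z]-\mathbb E[X|Z],\qquad g=\mathbb E[m|X,N,Z],\qquad \bar m=\mathbb E[m|X,Z].$$
The vector $g$ is obtained by averaging over $N'$, so it is a function of $(S,Z)$. Apply (14) to each coordinate of $g$, followed by Gebelein's inequality conditionally on $(X,Z)$. This gives
$$\mathbb E\|\bar m\|^2\le vs\big(\mathbb E\|m\|^2-\mathbb E\|\bar m\|^2\big),$$
that is, $\mathbb E\|\bar m\|^2\le\frac{vs}{1+vs}\mathbb E\|m\|^2$.

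Let $M=\mathrm{mmse}(X|Z)$. Then
$$\mathbb E\|m\|^2=\mathbb E\langle\bar m,\,X-\mathbb E[X|Z]\rangle\le\sqrt{M\,\mathbb E\|\bar m\|^2}.$$
Hence $\mathbb E\|m\|^2\le\frac{vs}{1+vs}M$, and
$$\mathrm{mmse}(X|Y_s,Z)=M-\mathbb E\|m\|^2\ge\frac M{1+vs}.$$
The I-MMSE identity now gives $L(Z)\ge M\log(1+v)/(2v)$. Together with (13), this proves (a).

**Part (b).** Fix $\tau\in(0,v)$ and $\alpha\in(1,\beta)$. Let $X=(X_0,\dots,X_J)$ have independent coordinates, where $J$ is chosen below. The coordinate $X_0$ is $\mathcal N(0,\tau)$. Each other coordinate equals $\sqrt{2n}$ with probability $p=e^{-\alpha n}$, and is zero otherwise.

*Step 1: The objective separates.* Up to a constant, (4) equals $I(X;Z)-\beta I(S;Z)$. Put $Z_i=(Z,X_0,\dots,X_{i-1})$, so that $S_i\leftrightarrow X_i\leftrightarrow Z_i$. Independence, the chain rule and data processing give
$$I(X;Z)=\sum_iI(X_i;Z_i),\qquad I(S;Z)\le\sum_iI(S_i;Z_i).$$
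Therefore a product of coordinatewise minimizers minimizes (4). Moreover, for every minimizer $Z$, the variable $Z_0=Z$ minimizes the objective of coordinate $0$. The next two steps show that coordinatewise minimizers exist.

*Step 2: The Gaussian coordinate is discarded.* Let $\rho^2=\tau/(1+\tau)$ and $r=I(X_0;Z)$. The Gaussian bottleneck curve [17] gives
$$I(S_0;Z)\le-\tfrac12\log\big(1-\rho^2+\rho^2e^{-2r}\big)\le\rho^2r .$$
Since $\beta\rho^2<1$, the objective of this coordinate is minimized exactly when $r=0$. Every minimizer of (4) is thus independent of $X_0$ and has $\mathrm{mmse}(X|Z)\ge\tau$.

*Step 3: The rate spent on a binary coordinate.* For a representation $U$ of $X_1$, let $\pi=P(X_1\ne0|U)$. The objective is the mean of a continuous function of $\pi\in[0,1]$, subject to $\mathbb E\pi=p$. A minimizer $U$ exists by compactness. Let $r_n$ be its rate.

Write $T=\log(1/\pi)$, and let $\mathbb E_1$ denote expectation given $X_1\ne0$. Both $I(X_1;U)$ and $I(X_1;S_1|U)$ are averages of nonnegative divergences. Keeping only the terms with $X_1\neq0$ and using Lemma 2 gives
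$$r_n\ge p\,(\alpha n-\mathbb E_1T),\qquad I(X_1;S_1|U)\ge p\,\big(\mathbb E_1\min\{T,n\}-o(n)\big).$$
Bayes' rule gives $\mathbb E_1e^T\le1/p$, so $\mathbb E_1(T-\alpha n)_+\le1$. Since $\min\{T,n\}\ge\min\{T,\alpha n\}/\alpha$,
$$\mathbb E_1\min\{T,n\}\ge(\mathbb E_1T-1)/\alpha .$$
Comparison with the representation $X_1$ itself gives
$$r_n+\beta I(X_1;S_1|U)\le h_b(p)\le p(\alpha n+1).$$
These inequalities imply $(\beta/\alpha-1)\,\mathbb E_1T=o(n)$. Hence $r_n=(1+o(1))\,\alpha np$.

*Step 4: The distortion available at that rate.* Choose $J=\lceil\log(1+v)/(2r_n)\rceil$. The product minimizer has rate $R=Jr_n\to\frac12\log(1+v)$. Any representation of rate at most $R$ with loss $L^*(R)$ also minimizes (4), so its MMSE is at least $\tau$.

Now spend the whole rate on $X_0$ and reconstruct the other coordinates as zero. This shows that
$$0<D(R)\le\tau e^{-2R}+2npJ\;\longrightarrow\;\frac{\tau}{1+v}+\frac{\log(1+v)}{\alpha}.$$
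As $\tau\uparrow v$ and $\alpha\uparrow\beta=(1+v)/v$, the ratio of $\tau$ to this limit tends to $(1+v)/(1+\log(1+v))$. This proves (b). ∎
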